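# When does a cross coupled controller have a periodic oscillation? Passive plants and a one-octave law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether start-up of a cross coupled controller implies a periodic orbit when the plant is passive and no dominance condition is assumed. For linear plants of any order it does, provided the equilibrium is unique and hyperbolic and an unstable mode has period shorter than the ratio of port capacitance to transconductance. For nonlinear passive plants with stable internal dynamics it can fail, for every RLC tank and every current above threshold. When the excess gain is at most one fifth of the characteristic admittance of the tank, we find the exact boundary. Start-up implies a periodic orbit for all plants with a given series resistance if these plants can pull the frequency over less than one octave. If they can pull it over more, one of them has no periodic orbit. The results concern existence, and we show that passivity cannot guarantee stability.

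## I. Introduction

A cross coupled pair (XCP) acts as a saturating negative resistance. The usual way to turn it into an oscillator is to connect a passive network and raise the bias current until the equilibrium becomes unstable [1]. This start-up test, commonly named after Barkhausen, produces a limit cycle in a planar circuit. In higher dimension, an unstable equilibrium and bounded trajectories do not by themselves imply a periodic orbit.

Che, Chaffey and Forni [2] use the circuit as a controller for locomotion, so that the rhythm adapts to the plant. They certify oscillations by 2-dominance [3], [4], which requires all but two modes to decay at a common rate. They leave open the case of nonlinear plants. A robot is passive, but it can have many slow modes and a chaotic forced response. This leads to the question of what passivity alone can guarantee.

Let $K$ be the slope of the XCP at zero, let $R,L,C$ be the tank elements, and let $\kappa=K-1/R>0$. We prove three results.

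* **Linear plants** (Theorem 2). If the equilibrium is hyperbolic and has an unstable mode of period less than $C/K$, there is a periodic orbit. The passive plant is otherwise arbitrary.
* **Nonlinear plants** (Theorem 3). Consider passive plants with series resistance $r$ whose state is ultimately bounded under bounded voltages. Start-up, in the sense of Definition 2, implies a periodic orbit if $\kappa\le\frac15\sqrt{C/L}$ and $r$ exceeds
$$r_*=\frac{\kappa}{\kappa^2+C/(2L)} .\tag{1}$$
The same holds at every current if $1/R+1/r\le\frac14\sqrt{C/L}$.
* **Sharpness** (Theorem 4). For every $\kappa>0$ and $r<r_*$, there is a smooth, input-to-state stable, passive plant of order seven for which the loop starts up and has no periodic orbit.

In the range $\kappa\le\frac15\sqrt{C/L}$, the value $r_*$ is the resistance at which the plants can pull the frequency over exactly one octave. It therefore measures how much adaptation is compatible with a guaranteed periodic orbit.

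Earlier results for high-order loops give oscillation without periodicity [5], or limit cycles near a bifurcation [6]. Degree theory gives periodic orbits when the linear part attenuates harmonics [7], [8] or satisfies sector and nonresonance conditions [9]. We follow that method. What we add is a derivation of the required bounds from passivity, for an unknown dynamic plant, and a proof that the resulting threshold is exact. The bounds use Bode's integral [10] and the inequality of Zames and Falb [11].

The counterexample draws on two known ideas. One is to trap trajectories on irrational tori, as in Wilson's aperiodic flows [12], through a blue-sky bifurcation [13]. The other is to enforce passivity with a state that records the available energy [14].

Section II describes the circuit and the plants. Sections III and IV prove existence for linear and nonlinear plants. Section V constructs the counterexample. Section VI treats a DC motor that drives a nonlinear mechanism.

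## II. The cross coupled controller

### A. The circuit

With tail current $I$ and transistor gain $k_n$, the XCP delivers the current [2]
$$\varphi(v)=\begin{cases}\sqrt{k_nI}\,v\sqrt{1-k_nv^2/(4I)},&|v|\le\sqrt{2I/k_n},\\ I\,\mathrm{sgn}\,v,&\text{otherwise.}\end{cases}$$
We use only that $\varphi$ is $C^1$, odd, bounded, nondecreasing, and concave on $[0,\infty)$. Put $K=\varphi'(0)$ and $e(v)=Kv-\varphi(v)$. Then $e$ is odd and nondecreasing, $0\le e(v)/v\le K$, and $e(v)/v\to0$ as $v\to0$.

A linear plant with admittance $P(s)$ and a control network with impedance $Z(s)$ give the Lur'e system
$$v=G(s)\varphi(v),\qquad G=(Z^{-1}+2P)^{-1}.\tag{2}$$
For a parallel RLC tank and a general plant, the loop reads
$$\dot w=v,\qquad C\dot v+w/L=\kappa v-e(v)-i ,\tag{3}$$
where $i$ is twice the plant current. In all proofs about (3) we rescale time and admittances so that $L=C=1$. We then write
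$$X(\omega)=\omega-1/\omega,\qquad B=\kappa/r-\kappa^2 .$$
In these units $B<\frac12$ when $r>r_*$, and $B>\frac12$ when $r<r_*$.

### B. Passive plants and start-up

**Definition 1.** Let $r>0$. A plant $\dot x=F(x,v)$, $i=h(x,v)$, with $x\in\mathbb R^n$ and $F,h\in C^1$, belongs to $\mathcal P_r$ if:

* (P1) there is a $C^1$ function $S(x)\ge0$ with $\dot S\le vi-ri^2$;
* (P2) $|x(t)|\le\alpha(|x(0)|,t)+\gamma(\sup|v|)+c_0$ for some $\alpha\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $c_0\ge0$.

Any passive device behind a physical resistance $2r$ satisfies (P1). Condition (P2) allows several equilibria and chaotic responses. With $c_0=0$ it is input-to-state stability (ISS).

**Definition 2.** The loop (3) *starts up* if one of the following holds:

* (S1) $r\kappa>1$;
* (S2) the plant is ISS, $\partial_xF(0,0)$ is Hurwitz, and the origin is a hyperbolic, unstable equilibrium of the loop.

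Condition (S2) is the usual small-signal test. Condition (S1) says that the XCP overcomes the largest conductance a plant in $\mathcal P_r$ can present.

### C. The adaptation band

The *adaptation band* is the interval of frequencies $\omega>0$ with
$$\Big|C\omega-\frac1{L\omega}\Big|\le\beta,\qquad \beta^2=\max_{0\le c\le\kappa}c\Big(\frac1r-c\Big).$$
Its endpoints have ratio two exactly when $\beta^2=C/(2L)$. The name is justified by the following form of Groszkowski's reactive power balance [15].

**Proposition 1.** Let the plant be in $\mathcal P_r$. Let bars denote averages for a compactly supported invariant probability measure of the loop with $\overline{v^2}>0$. Then the rms frequency $(\overline{\dot v^2}/\overline{v^2})^{1/2}$ lies in the adaptation band.

*Proof.* Put $c=\overline{vi}/\overline{v^2}$. Multiplying (3) by $v$ and averaging gives $c\le\kappa$. By (P1), $c\ge0$ and $\overline{(i-cv)^2}\le c(1/r-c)\overline{v^2}$. Multiplying (3) by $\dot v$ gives $\overline{\dot v^2}-\overline{v^2}=-\overline{(i-cv)\dot v}$. The claim follows from the Cauchy–Schwarz inequality. ∎

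When $r\kappa\le\frac12$, every frequency of the band occurs. A resistor in series with an inductor or a capacitor can give $2P(j\omega)=\kappa-jX(\omega)$ within $\mathcal P_r$. This places a pair of closed-loop poles at $\pm j\omega$.

## III. Oscillations with linear passive plants

### A. Global Hopf bifurcation

Consider a smooth family $\dot x=f(x,\lambda)$, with $\lambda$ in an open interval. Assume that the origin is the only equilibrium, that $\partial_xf(0,\lambda)$ is invertible, and that this matrix has imaginary eigenvalues for only finitely many $\lambda$.

A *center* is a triple $(0,\lambda_0,T_0)$ such that $2\pi j/T_0$ is an eigenvalue at $\lambda_0$. Its *crossing number* is the net number of eigenvalues that enter the right half plane through $2\pi j/T_0$ as $\lambda$ passes $\lambda_0$. Let $\Sigma$ be the closure of the set of triples $(x,\lambda,T)$ such that $x$ lies on a nonconstant solution of period $T$, not necessarily minimal.

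We use the following form [16, Sec. 3] of the theorem of Alexander and Yorke [17].

**Theorem 1.** Every center with nonzero crossing number belongs to $\Sigma$. On each compact connected component of $\Sigma$, the crossing numbers of the centers add up to zero.

### B. A period that no solution can have

Theorem 1 allows a branch of periodic orbits to disappear by reaching infinite period. We use passivity to find a period that the branch cannot cross.

**Theorem 2.** Let $G$ in (2) be rational, stable, strictly proper and positive real, with $KG(0)<1$. Put $1/C_0=\lim_{s\to\infty}sG(s)$. Suppose that $1-KG$ has no imaginary zero, and has a zero in the right half plane with imaginary part
$$\omega_1>2\pi K/C_0 .$$
Then (2) has a nonconstant periodic solution of period less than $4\pi/\omega_1$.

*Proof.* Consider the even set
$$\Lambda=\{\omega\in\mathbb R:\ \Re G(\sigma+j\omega)\ge1/K\text{ for some }\sigma\ge0\}.$$
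In the right half plane, $\Re G$ is the Poisson integral of the function $\Re G(j\omega)\ge0$. Bode's formula gives $\int_{\mathbb R}\Re G(j\omega)\,d\omega=\pi/C_0$. The Poisson integral at $\sigma+j\omega$ is at most the Hardy–Littlewood maximal function at $\omega$. On the line, the weak-type maximal inequality holds with constant 2. Hence
$$|\Lambda\cap(0,\infty)|\le\pi K/C_0<\omega_1/2 .$$

Let $J=(\omega_1/2,\omega_1)$. The set of $\omega\in J$ that have a positive integer multiple in $\Lambda$ has measure at most
$$\sum_{l\ge1}\frac{|\Lambda\cap lJ|}{l}=\int_{\Lambda\cap(0,\infty)}\ \sum_{u/\omega_1<l<2u/\omega_1}\frac1l\;du .$$
If $l_0$ is the first index of the inner sum, that sum has at most $l_0$ terms, so it is at most 1. The measure is therefore less than $|J|$. Fix $\omega_*\in J$ with $l\omega_*\notin\Lambda$ for all $l\ge1$, and put $T_*=2\pi/\omega_*$.

Assume first that $\varphi$ is smooth. Take a minimal realization of $G$ and replace $\varphi$ by $\lambda\varphi$, with $0<\lambda\le1$. The origin is the only equilibrium and is nondegenerate, because $KG(0)<1$. There are finitely many centers, because $G(j\omega)$ is real at only finitely many frequencies.

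On a solution of period $2\pi/\omega$, the current $u=\lambda\varphi(v)$ satisfies $uv\ge u^2/(\lambda K)$. Its Fourier coefficients therefore satisfy
$$\sum_{l\in\mathbb Z}\Big(\Re G(jl\omega)-\frac1{\lambda K}\Big)|u_l|^2\ge0 .$$
This forces $u=0$ if $\omega$ is near $\omega_*$, if $\omega$ is large, or if $\lambda$ is small. Periodic solutions are uniformly bounded, since $G$ is stable and $\varphi$ is bounded.

Suppose that for $\lambda=1$ there is no nonconstant solution of period less than $T_*$. By compactness and hyperbolicity of the origin, there is none for $\lambda$ near 1. Then $\Sigma\cap\{T<T_*\}$, taken over $0<\lambda<1$, is a union of compact components of $\Sigma$. By Theorem 1, the crossing numbers of all centers with $T_0<T_*$ add up to zero.

An eigenvalue in the closed right half plane satisfies $G(s)=1/(\lambda K)\ge1/K$, so its imaginary part is not $\omega_*$. The same sum therefore equals the number of eigenvalues in $\{\Re s>0,\ \Im s>\omega_*\}$ at $\lambda=1$. This number is positive, a contradiction.

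If $\varphi$ is only $C^1$, apply the argument to its mollifications, with the same $T_*$. The resulting orbits are uniformly bounded and their periods lie in a compact subinterval of $(0,T_*)$. By hyperbolicity, each leaves a fixed neighborhood of the origin. A subsequence converges to the required solution. ∎

With an RLC tank and any passive linear plant, $G$ is stable, $G(0)=0$ and $C_0\ge C$. The hypothesis on $\omega_1$ then holds whenever the unstable mode has period less than $C/K$. The plant may have any number of resonances, including resonances at harmonics of the oscillation, and any number of modes may be unstable.

The inequality $\Re G\ge1/K$ means that $G^{-1}$ lies in the disk of the inverse circle criterion of [2]. That criterion asks the shifted inverse Nyquist plot to avoid the disk. Here the plot enters the disk, and passivity limits the set of frequencies at which it does so.

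## IV. Oscillation control of nonlinear plants with RLC circuits

Bode's integral is not available for a nonlinear plant, and the series resistance takes its place. We consider two designs:

* (a) $\kappa\le\frac15\sqrt{C/L}$ and $r>r_*$;
* (b) $1/R+1/r\le\frac14\sqrt{C/L}$, with no upper bound on $K$.

### A. Bounds on periodic waveforms

For $2\pi$-periodic functions, $v_l$ is the $l$th Fourier coefficient, $\langle\cdot,\cdot\rangle$ is the mean of the product, and $\|\cdot\|$ is the corresponding norm.

**Lemma 1.** Assume (a) or (b), and let $\omega\in[1/\sqrt2,\sqrt2]$. Let $v$ be continuous with $v_0=0$ and $v_1\ne0$, and let $i\in L^2$ satisfy $\langle v,i\rangle\ge r\|i\|^2$. Suppose that $z=\kappa v-e(v)-i$ satisfies
$$z_l=jX_lv_l\quad\text{for each }l\ge1\text{ with }v_l\ne0,$$
where $X_1=X(\omega)$ and $X_l\ge X(l\omega)$. Then $1/\sqrt2<\omega<\sqrt2$, and $\|v\|\le M|v_1|$ for a constant $M$ that depends only on the design. Moreover
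$$\|v\|\le R\sup\varphi,\qquad \varphi(\|v\|_\infty)\le(1/R+1/r)\|v\|_\infty .\tag{4}$$

*Proof.* Since $\langle z,v\rangle=0$, we have $\langle\varphi(v),v\rangle=\|v\|^2/R+\langle i,v\rangle$. Also $0\le\langle i,v\rangle\le\|v\|^2/r$. Both bounds in (4) follow, the second because $\varphi(u)/u$ is nonincreasing for $u>0$.

All sums below run over the $l\ge1$ with $v_l\neq0$. Put $x_l=l-2/l$. Then $X_l\ge x_l/\sqrt2$ for $l\ge2$, and in particular $v\in H^1$.

*Case (a).* At $r=r_*$ we have
$$2r\kappa+3r/\sqrt2<1,\tag{5}$$
because $\kappa^2+3\kappa/\sqrt2<\frac12$. Lowering $r$ preserves the hypothesis on $i$. We may therefore assume both (5) and $B<\frac12$.

Write the $l$th coefficient of $e(v)$ as $(p_l+jq_l)v_l$. The identity $\langle e(v),v'\rangle=0$ gives $\sum lq_l|v_l|^2=0$. The primitive of $e$ is even and convex, so $|\langle e(v),v(\cdot+\tau)\rangle|\le\langle e(v),v\rangle$ for every $\tau$ [11]. Subtracting the cases $\tau=\pm\pi/2$ gives
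$$\Big|\sum\sin(l\pi/2)\,q_l|v_l|^2\Big|\le\sum p_l|v_l|^2 .$$
Hence each of the two sequences
$$m_l=\frac{l-3\sin(l\pi/2)}{2\sqrt2},\qquad m_l=\frac l{\sqrt2}\tag{6}$$
satisfies $2\big|\sum m_lq_l|v_l|^2\big|\le\frac3{\sqrt2}\sum p_l|v_l|^2$.

We have $i_l/v_l=\kappa-p_l-j(X_l+q_l)$. The hypothesis on $i$ thus implies
$$0\le\sum\big[rB-(1-2r\kappa)p_l-r(X_l+q_l)^2\big]|v_l|^2 .$$
Insert $(X_l+q_l)^2\ge2m_l(X_l+q_l)-m_l^2$ and use (5). For either sequence in (6),
$$\sum(2m_lX_l-m_l^2-B)|v_l|^2\le0 .\tag{7}$$

For the first sequence, $1\le\sqrt2m_l\le2x_l-1$ for all $l\ge2$. Indeed, $\sqrt2m_l$ equals $1,3,2$ for $l=2,3,4$, and always lies between $(l-3)/2$ and $(l+3)/2$. So the coefficients in (7) with $l\ge2$ are at least $\frac12-B>0$. The coefficient with $l=1$ is at least $-2$, which gives $M$. At $\omega=1/\sqrt2$ it equals $\frac12-B$, which contradicts (7).

At $\omega=\sqrt2$ use the second sequence. All coefficients are then at least $\frac32l^2-1-B>0$, again a contradiction.

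*Case (b).* Let $\tilde z$ be the projection of $z$ on the harmonics present in $v$. We have $\tilde z\perp v$ and $\|i-v/(2r)\|\le\|v\|/(2r)$. Taking the product of $z$ with $\tilde z$ and using (4) gives
$$\|\tilde z\|\le\|\varphi(v)\|+\frac{\|v\|}{2r}\le\frac14\Big(\|v\|_\infty+\frac12\|v\|\Big).$$
Put $\nu^2=\sum x_l^2|v_l|^2$, so that $\|v\|\le\sqrt2\,\nu$. Since
$$\sum x_l^{-2}\le2+\sum_{l=3}^\infty\frac1{l^2-4}=2+\frac{25}{48},$$
the Cauchy–Schwarz inequality gives $\|v\|_\infty\le3.18\,\nu$. Thus $\|\tilde z\|^2\le0.95\,\nu^2$. On the other hand $\|\tilde z\|^2\ge\nu^2-(1-2X_1^2)|v_1|^2$. Therefore
$$0.05\,\nu^2\le(1-2X_1^2)|v_1|^2 .$$
This gives $M$, and excludes the endpoints, where $2X_1^2=1$. ∎

### B. Existence of a periodic orbit

**Theorem 3.** Assume (a) or (b). For every plant in $\mathcal P_r$ such that the loop starts up, there is a periodic solution whose voltage is nonconstant and has fundamental frequency $\omega$ with
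$$1/\sqrt2<\omega\sqrt{LC}<\sqrt2 .$$

*Proof.* We look for a voltage $v=a(\cos\theta+y(\theta))$, $\theta=\omega t$, and an initial plant state $x(0)=a\xi$. Here $y$ ranges over the continuous $2\pi$-periodic functions with no harmonics $0,\pm1$. Let $i$ be the plant current on $[0,2\pi/\omega]$, and let $z=\kappa v-e(v)-i$. For $\mu\in[0,1]$ consider the equations
$$jX(\omega)-\frac{2z_1}a=0,\qquad y_l=\frac{\mu z_l}{jaX(l\omega)}\ \ (|l|\ge2),\qquad \xi=\frac{x(2\pi/\omega)}a .\tag{8}$$
A solution with $\mu=1$ and $a>0$ is a periodic solution of the loop, with the mean of $w$ equal to $z_0$. The right side of the second equation is bounded in $H^1$ on bounded sets of unknowns, so the Leray–Schauder degree applies. We show that it is nonzero on a set
$$(a_0,a_1)\times(1/\sqrt2,\sqrt2)\times\{\|y\|_\infty<M_1\}\times\{|\xi|<M_2\}.\tag{9}$$

On a solution of (8) the plant state is periodic, so (P1) gives $\langle v,i\rangle\ge r\|i\|^2$. Lemma 1 applies for every $\mu$. If $\mu>0$ we take $X_l=X(l\omega)/\mu$ for $l\ge2$, and if $\mu=0$ there are no higher harmonics. The lemma keeps $\omega$ off the endpoints and bounds $a$ and $\|v\|/a$. Since $\|z\|\le(K+1/R+1/r)\|v\|$, it also bounds $\|y\|_\infty$. This fixes $M_1$.

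Let $N(a)$ be the describing function of $\varphi$, so that $N(0)=K$ and $N(\infty)=0$. Choose $a_1$ above the bound on $a$, with $N(a_1)<1/R$.

*Start-up by (S1).* Here $K>1/R+1/r$, so (4) bounds $\|v\|_\infty$, and hence $a$, from below. Choose $a_0>0$ below this bound, with $N(a_0)>1/R$. Condition (P2) bounds periodic plant states and provides $M_2$.

Decrease $\mu$ to zero. Then replace $i$ by $\lambda i$ and decrease $\lambda$ from one to zero. This preserves $\langle v,i\rangle\ge r\|i\|^2$, so no solution reaches the boundary of (9). The first equation becomes $jX(\omega)+1/R-N(a)=0$, which has degree $\pm1$ on the $(a,\omega)$ rectangle.

In the third equation, scale the input to zero and then increase the integration time. By (P2), fixed points stay in the open ball, and the closed ball is eventually mapped into its interior. This equation contributes degree one. The total degree is $\pm1$.

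*Start-up by (S2).* In the variables $x/a$ and $v/a$, the plant is
$$F^a=a^{-1}F(a\,\cdot,a\,\cdot),\qquad h^a=a^{-1}h(a\,\cdot,a\,\cdot).$$
It tends to the linearized plant as $a\to0$. Let $2P(s)$ be the transfer function of the latter. Equations (8) extend continuously to $a=0$, and we take $a_0=0$.

By ISS and the Hurwitz property, periodic responses to a bounded set of inputs satisfy $\|x\|_\infty\le c\|v\|_\infty$. This provides $M_2$. At $a=0$ the first equation reads $jX(\omega)+2P(j\omega)=\kappa$, which hyperbolicity excludes.

Decrease $\mu$ to zero. Then replace $(F^a,h^a)$ by $(F^{\lambda a},h^{\lambda a})$ and decrease $\lambda$ to zero. The inequality $\langle v,i\rangle\ge r\|i\|^2$ and all the bounds persist, including in the limit. In particular $\Re(2P)\ge r|2P|^2$ on the imaginary axis.

The third equation is now affine and invertible in $\xi$, and can be eliminated. Up to sign, the degree is the winding number of $D_t(j\omega)$ around the rectangle $0\le t\le t_1$, $1/\sqrt2\le\omega\le\sqrt2$, where
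$$D_t(s)=s+1/s+2P(s)-\kappa+t,\qquad t_1=K-N(a_1)>\kappa .$$

Suppose $D_t(j\omega)=0$ with $t\ge0$ and $\omega>0$. Then $c=\Re(2P(j\omega))\in[0,\kappa]$ and $X(\omega)^2\le c(1/r-c)\le\beta^2$. Under (a) or (b) we have $\beta^2<\frac12$, so $1/\sqrt2<\omega<\sqrt2$. Also $D_{t_1}/D_0\to1$ at $s=0$ and at $s=\infty$.

By the argument principle, the winding number is therefore half the difference between the numbers of right half plane zeros of $D_0$ and $D_{t_1}$. The function $D_{t_1}$ has positive real part there. The zeros of $D_0$ there are the unstable eigenvalues of the origin, and at least one exists. The degree is nonzero. ∎

## V. Passive plants without periodic oscillations

If the band contains both $\omega$ and $2\omega$, a waveform can pass continuously from its first harmonic to its second. Repeating this step makes the period as long as we wish while the voltage keeps oscillating inside the band. We build a plant that follows such a deformation as it stores energy, and removes the periodic orbit at the end.

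### A. From a family of generators to a passive plant

**Definition 3.** A *feasible family* is a smooth family of systems with output on $S^1\times\mathbb R^m$,
$$\dot\theta=\Omega_s(\theta,y)\ge0,\qquad\dot y=Y_s(\theta,y),\qquad W=W_s(\theta,y),\qquad s\in[0,1],$$
with the following properties:

* (F1) $\Omega_0=1$, $Y_0=-y$ and $W_0=\cos\theta$;
* (F2) $y^TY_s\le-c|y|^2$ for large $|y|$, uniformly in $s$ and $\theta$, with $c>0$;
* (F3) there is $\sigma_0>0$ such that, for each $s$ and each solution bounded on $\mathbb R$,
$$\liminf_{T\to\infty}\frac1T\int_{-T}^0\big[B\dot W^2-(\ddot W+W)^2\big]dt\ge\sigma_0 .$$

A *minimal set* is a nonempty compact invariant set that contains no smaller one. Equilibria and periodic orbits are examples.

**Lemma 2.** Let $0<r\kappa<1$, and let a feasible family be given. There is a $C^\infty$ plant of order $m+3$ in $\mathcal P_r$ such that (S2) holds and all closed-loop trajectories are bounded in forward time. On every minimal set other than the origin, $m+2$ of the plant states describe a minimal set of the system with $s=1$, and
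$$\ddot w+d\dot w+w+e(\dot w)=\delta(\ddot W+d\dot W+W)\tag{10}$$
for some constants $d,\delta>0$.

*Proof.* **Construction.** Fix $0<d<\min(1,\kappa,1/r-\kappa)$. For $\zeta\in\mathbb R^2$, let $\vartheta(\zeta)\in[-1,1]$ be smooth and radial, with the sign of $1-|\zeta|$. Let it equal $1$ for $|\zeta|\le\frac12$ and $-1$ for $|\zeta|\ge2$. Put
$$g(\zeta)=(\zeta_2,\ -\zeta_1+d\vartheta(\zeta)\zeta_2).$$
Along $g$, the derivative of $|\zeta|^2$ is $2d\vartheta\zeta_2^2$. The circle $\zeta=(\cos\theta,-\sin\theta)$ is an orbit with $\dot\theta=1$. Every other orbit tends to zero or to infinity in backward time.

Let $b(\zeta)\in[0,1]$ be smooth and radial, supported in $\frac12<|\zeta|<2$, and equal to one only on the circle. Taking $\theta$ as a polar angle, define a vector field and an output on $\mathbb R^2\times\mathbb R^m$ by
$$\Phi_s=\big((1-b+b\Omega_s)\,g,\ \ bY_s-(1-b)y\big),\qquad W=\zeta_1+b\,(W_s-\cos\theta).$$
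On the circle these give the original family. Off the circle, the factor multiplying $g$ stays bounded below along backward orbits. Hence:

(∗) A solution of $\Phi_s$ that is bounded on $\mathbb R$, with $\zeta$ bounded away from zero, has $|\zeta|=1$.

Write $W'$ and $W''$ for the derivatives of $W$ along $\Phi_s$, and put $U=W''+dW'+W$. If $s=0$ or $|\zeta|\le\frac12$, then $W=\zeta_1$, $W'=\zeta_2$ and $U=d(1+\vartheta)\zeta_2$.

We need three more smooth functions.

* $\chi(E)\in[0,1]$ equals one for $E\le1$ and zero for $E\ge2$.
* $s(E)\in[0,1]$ equals zero for $E\le2$ and one for $E\ge3$.
* $\mathrm{sat}\,v$ is bounded, equals $v$ for $|v|\le3$, and satisfies $0\le(\mathrm{sat}\,v)/v\le1$.

Put $\mu=r\sigma_0/4$. With $s=s(E)$, define the plant by
$$\begin{aligned}
\eta&=d\,\chi(E)(1+\vartheta(\zeta))(\mathrm{sat}\,v-\zeta_2),\\
(\dot\zeta_1,\dot\zeta_2,\dot y)&=\Phi_s(\zeta,y)+(0,\eta,0),\\
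\dot E&=\delta\,(vi-ri^2-\mu E),\\
i&=(\kappa+d)v-U-\eta .
\end{aligned}\tag{11}$$
We connect it to the tank with input $v/\delta$ and output $\delta i$. This scaling preserves $\mathcal P_r$ and (S2). Equivalently, we keep (11) and replace $e$ in (3) by $e_\delta(v)=e(\delta v)/\delta$. We use this second form.

**Passivity and start-up.** For $E\le1$, equations (11) reduce to
$$i=(\kappa+d)v-d(1+\vartheta)\,\mathrm{sat}\,v,\qquad \ddot\zeta_1+d\dot\zeta_1+\zeta_1=d(1+\vartheta)\,\mathrm{sat}\,v,\qquad\dot y=-y .\tag{12}$$
There $i/v\in[\kappa-d,\kappa+d]\subset(0,1/r)$, so $vi-ri^2\ge0$.

Let $S(E)$ vanish for $E\le0$, with $0\le S'\le1/\delta$ everywhere and $S'=1/\delta$ for $E\ge1$. Then $\dot S\le\delta S'(E)(vi-ri^2)\le vi-ri^2$. This is (P1).

For any bounded input, $y$ is ultimately bounded by (F2). For $|\zeta|\ge2$ we have $\eta=0$, and $\zeta$ is a damped linear oscillator, so eventually $|\zeta|\le2$. If $|v|\le\bar v$, then $\limsup|E|\le\bar v^2/(4r\mu)$. For small $\bar v$, equations (12) therefore hold eventually, and $\limsup|(\zeta,y)|=O(\bar v)$.

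The plant thus has the asymptotic gain property. Its linearization is Hurwitz by (12), so it is ISS [18]. The linearized current is $i=(\kappa-d)v$, and the linearized tank is $\ddot w-d\dot w+w=0$. Hence (S2) holds.

**The tank follows the generator.** In closed loop,
$$\ddot w+d\dot w+w+e_\delta(\dot w)=U+\eta .\tag{13}$$
The right side is ultimately bounded, and the damping coefficient $d+e_\delta(v)/v$ lies in $[d,d+K]$. The function $w^2+v^2+cwv$, with $c>0$ small, shows that $(w,v)$ is ultimately bounded. All trajectories are therefore bounded. All minimal sets lie in a compact set that does not depend on $\delta$, and on them $\dot E=O(\delta)$.

Let $\mathcal M$ be a minimal set other than the origin, and put $\varepsilon=(w-W,\ v-W')$. Since $\eta\neq0$ only where $s=0$,
$$\dot\varepsilon_1=\varepsilon_2-\dot s\,\partial_sW,\qquad \dot\varepsilon_2=-\varepsilon_1-d\varepsilon_2-e_\delta(v)-\dot s\,\partial_sW' .$$
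The terms containing $\dot s$ vanish for $|\zeta|\le\frac12$. Also $|e_\delta(v)|\le o(1)|v|$ as $\delta\to0$. Thus $\varepsilon$ solves a Hurwitz linear equation with a perturbation of size $o(1)(|\varepsilon|+|\zeta|)$, uniformly in $\mathcal M$. In particular $\max_{\mathcal M}|\varepsilon|=o(1)$. For small $\delta$ it follows that $|\eta|\le2d|\varepsilon|$ on $\mathcal M$.

**The generator stays away from zero.** Choose positive definite quadratic forms $V_1(\zeta)$ and $V_2(\varepsilon)$ such that, on $\mathcal M\cap\{|\zeta|\le\frac12\}$,
$$\dot V_1\ge|\zeta|^2-c|\zeta||\varepsilon|,\qquad \dot V_2\le-|\varepsilon|^2+o(1)(|\varepsilon|^2+|\zeta|^2).$$
For small $\delta$, the function $V=V_1-c^2V_2$ has a positive derivative there unless $\zeta=\varepsilon=0$. Solutions with $\zeta=\varepsilon=0$ tend to the origin, so they do not meet $\mathcal M$.

The minimum of $V$ on $\mathcal M$ is therefore attained where $|\zeta|>\frac12$. Since $V_1\ge V$ and $\varepsilon=o(1)$, the norm $|\zeta|$ has a positive lower bound on $\mathcal M$, independent of small $\delta$.

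**The deformation is completed.** We claim that $E>3$ on every such $\mathcal M$ when $\delta$ is small. Otherwise, along a sequence $\delta\to0$, take solutions in minimal sets for which $E(0)\le3$ is the minimum of $E$. For all $T>0$ they satisfy
$$\int_{-T}^0(vi-ri^2-\mu E)\,dt=\frac{E(0)-E(-T)}\delta\le0 .\tag{14}$$
A subsequence converges locally uniformly. In the limit $E\le3$ is constant, $\varepsilon=0$ and $\eta=0$. By (∗), the limit is a bounded solution of one member of the feasible family, with $w=W$ and $i=\kappa\dot W-(\ddot W+W)$. Then
$$vi-ri^2=r\big[B\dot W^2-(\ddot W+W)^2\big]-\frac{1-2r\kappa}2\,\frac d{dt}(\dot W^2+W^2).$$
Now (14) and (F3) give $r\sigma_0\le3\mu$, contrary to the choice of $\mu$.

Hence $s=1$ and $\eta=0$ on $\mathcal M$. The states $(\zeta,y)$ are autonomous there and describe a minimal set of $\Phi_1$, which lies on the circle by (∗). Equation (13) is (10) in scaled variables. ∎

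### B. The one-octave law

**Theorem 4.** For every RLC tank, every $\kappa>0$ and every $0<r<r_*$, there is a $C^\infty$ plant of order seven in $\mathcal P_r$ with the following properties. The loop satisfies (S2), the origin is its only equilibrium, and all trajectories are bounded in forward time. No solution has a nonzero periodic voltage, and there is no periodic orbit.

*Proof.* We have $B>\frac12$, and so $r\kappa<1$. We construct a feasible family with $y\in\mathbb C^2$ by joining finitely many paths, each parametrized to be constant near its ends.

A tone of amplitude $A$ and frequency $\omega$ contributes $\frac12A^2\omega^2(B-X(\omega)^2)$ to the mean in (F3). For $1/\sqrt2\le\omega\le\sqrt2$ this is at least $\frac14A^2(B-\frac12)$.

**Doubling the period.** Keep $Y=-y$, and start from $\Omega=1/N$, $W=\cos N\theta$.

1. Lower $\Omega$ to $1/(\sqrt2N)$.
2. Use the output $\cos\phi\cos N\theta+\sin\phi\cos2N\theta$, and raise $\phi$ from $0$ to $\pi/2$.
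3. Lower $\Omega$ to $1/(2N)$.

These steps replace $N$ by $2N$. All tones stay in $[1/\sqrt2,\sqrt2]$, so (F3) holds. Starting from $N=1$, we reach a power of two $N$ as large as we wish. In the angle $\psi=N\theta\in[-\pi N,\pi N]$, the system is now $\dot\psi=1$, $W=\cos\psi$.

**Inserting a trap.** Define
$$\mathcal U=\{|\psi|<1,\ \tfrac12<|y_1|,|y_2|<2\},\qquad \mathcal T=\{\psi=0,\ 0.9\le|y_1|,|y_2|\le1.1\}.$$
Take smooth functions with values in $[0,1]$, independent of $N$, as follows.

* $k_1(\psi)$ is zero for $|\psi|\le2$ and one for $|\psi|\ge3$.
* $k_2(\psi)$ is one for $|\psi|\le1$ and zero for $|\psi|\ge2$.
* $k_3(y)$ is zero exactly for $|y|\le3$, and is one for large $|y|$.
* $k_4(\psi,y)$ is supported in $\mathcal U$ and equals one exactly on $\mathcal T$.

Let $y_*=(1,1)$. By three successive linear interpolations, pass to
$$\begin{aligned}
\dot y&=k_1\,(y_*-y)+k_2\,(jy_1,\,j\sqrt2\,y_2)-k_3\,y,\\
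W&=(1-k_2)\cos\psi+k_2\,\Re(y_1+y_2),\\
\dot\psi&=1-k_4 ,
\end{aligned}\tag{15}$$
in this order. Property (F2) holds throughout. The first interpolation does not change the output. During the other two, solutions bounded on $\mathbb R$ satisfy $|y|\le3$.

We check (F3). A turn of $\psi$ lasts at least $2\pi N$. While $|\psi|\ge3$, the output is a tone of unit frequency and amplitude.

During the third interpolation a solution may also spend one interval per turn, possibly infinite, in $\mathcal U$. There the output consists of tones of frequencies $1$ and $\sqrt2$, with amplitudes in $(\frac12,2)$. In both situations the integrand in (F3) has mean at least $B/8$, and its oscillating part has a uniformly bounded integral.

The remaining time is at most six units per turn. During that time $\dot\psi=1$, and the integrand is bounded independently of $N$. The integral in (F3) is therefore at least $BT/8-c(1+T/N)$, with $c$ independent of $N$. So (F3) holds for large $N$.

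**Minimal sets of (15).** The set $\mathcal T$ is invariant. Suppose that a solution with $|y|\le3$ makes infinitely many turns. On the arc $|\psi|\ge3$, the distance $|y-y_*|$ shrinks by the factor $e^{6-2\pi N}$, and ends below $0.1$ for large $N$. It does not grow for $-3\le\psi\le-2$. The moduli $|y_1|,|y_2|$ are constant for $-2\le\psi\le0$. The solution would thus enter $\mathcal T$ at $\psi=0$ and stop turning, a contradiction.

Hence $\psi$ converges along each such solution, and every minimal set lies in $\{\dot\psi=0\}=\mathcal T$.

Now apply Lemma 2. On a closed-loop minimal set other than the origin, the right side of (10) has nonzero components at the frequencies $1$ and $\sqrt2$. So $w$ is not periodic there. Neither is $v$, since $w$ is bounded. This excludes other equilibria and all periodic orbits.

If some solution had a nonzero periodic voltage, its limit set would contain a minimal set on which the voltage is a translate of it. This is also impossible. ∎

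**Corollary 1 (one-octave law).** Let $0<\kappa\le\frac15\sqrt{C/L}$. If the adaptation band is narrower than one octave, start-up implies a periodic orbit for every plant in $\mathcal P_r$. If the band is wider than one octave, some plant in $\mathcal P_r$ gives a loop that starts up and has no periodic orbit.

*Proof.* The quantity $\beta$ decreases strictly with $r$. Since $r_*\kappa<\frac12$, at $r=r_*$ we have $\beta^2=\kappa(1/r_*-\kappa)=C/(2L)$. The two cases are therefore $r>r_*$ and $r<r_*$. Apply Theorems 3 and 4. ∎

The small-signal admittance of the plant in Theorem 4 is that of a resistor. No test on the linearized loop can therefore extend Theorem 2 to all nonlinear passive plants. The same construction shows why Theorem 3 does not assert stability.

**Proposition 2.** If $0<r\kappa<1$, then for every $L$ and $C$ there is a plant in $\mathcal P_r$ such that (S2) holds and every periodic orbit is unstable.

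*Proof.* Take $y\in\mathbb C$, $\Omega_s=1$, $Y_s=-y+s(2-|y|^2+j\sqrt2)y$ and $W_s=\cos\theta+sc\,\Re y$. Solutions bounded on $\mathbb R$ have $|y|\le1$. Since $B>0$, the family is feasible for small $c$.

At $s=1$ the minimal sets are $\{y=0\}$ and the irrational torus $\{|y|=1\}$. By Lemma 2, a periodic orbit of the loop has $y=0$. By (11), the variational equation for $y$ along it has exponent $1+j\sqrt2$. ∎

## VI. Example: a DC motor driving a nonlinear mechanism

Let a motor with winding resistance $R_m$ and inductance $L_m$ drive one joint of a mechanism with coordinates $q\in\mathbb R^n$ and momenta $p$. Assume the following.

* The inertia matrix $M(q)$ and the potential $\Pi(q)$ are smooth.
* $M$, its inverse and its first derivatives are bounded.
* Every joint has positive viscous friction.
* $q^T\nabla\Pi\ge c|q|^2-c'$ for some $c>0$.

The last condition holds for revolute joints with linear springs under gravity, however weak the springs are.

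The energy $H=\frac12p^TM^{-1}p+\Pi+\frac12L_mI_m^2$ satisfies $\dot H\le vI_m-R_mI_m^2$. With $i=2I_m$ and $S=2(H-\min H)$, this is (P1) with $r=R_m/2$. For small $\epsilon>0$, the proper function $V=H+\epsilon\,p^Tq/\sqrt{1+|q|^2}$ satisfies
$$\dot V\le-c_1(|q|+|p|^2+I_m^2)+c_2(1+v^2),$$
which gives (P2).

We take $R_m=2$, $k_n=5$ and $R=100$ as in [2], so that $r=1$. We choose $C=5$ and $L=0.2$.

For $I=2$ we have $\kappa\approx3.15$. Both (b) and (S1) hold, and they continue to hold at every larger current. By Theorem 3, the loop has a periodic orbit for every such mechanism, whatever its number of links and equilibria. By Proposition 1, every steady regime with nonzero voltage, periodic or chaotic, has rms frequency between $0.95$ and $1.06$ rad/s.

For $I=0.2$ we have $\kappa=0.99$, and Corollary 1 applies. The critical winding resistance is $2r_*\approx0.147\ \Omega$. Above it, start-up guarantees a periodic orbit. Below it, such a guarantee needs more information about the plant than (P1) and (P2).

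## VII. Conclusions

Passivity can replace dominance in proving that a cross coupled controller has a periodic orbit. For linear plants with a unique hyperbolic equilibrium, it suffices that the loop starts up in a sufficiently fast mode. For nonlinear plants and $\kappa\le\frac15\sqrt{C/L}$, the guarantee holds when the adaptation band is narrower than an octave and fails when it is wider. Stability of the orbit needs further assumptions, such as 2-dominance.

We have not decided the borderline case $r=r_*$. At larger currents, Theorems 3 and 4 bound the critical resistance without determining it. The plant in Theorem 4 is not constructed as a mechanical system, and mechanical structure may permit a wider band. It also remains open whether Theorem 2 holds with no condition on the start-up frequency.
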